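# Set-Independent Deflation for Taylor-Based Under-Approximations of Reachable Sets of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated Taylor series of the matrix exponential yield under-approximations of reachable sets once the computed sets are deflated. The available deflation coefficient depends on the condition numbers of these sets and tends to zero as they degenerate. This note asks whether the coefficient can be chosen without looking at the sets. We show that it can, in exact arithmetic, for input reachable sets of linear time-invariant systems with origin-symmetric compact convex input sets. Our coefficient is explicit and depends only on the state dimension $n$, a bound $r$ on the horizon times the spectral radius, the number $N$ of uniform steps, and the number $k\ge2$ of Taylor terms. We then study the best such coefficient $\lambda^*$. For fixed $k$ and all $n>k$, the loss $1-\lambda^*$ has exact order $\min\{1,(n(n+r))^k/N^{k-1}\}$. For fixed $N$ and $r>0$, as $n\to\infty$, $\lambda^*$ jumps from zero to one at $k=n+(\ln(4/N)+o(1))n/\ln n$ if $N\le3$, at $k=n+\Theta(\sqrt n/\ln n)$ if $N=4$, and at $k=\beta_Nn+O(\ln n)$, with an explicit $\beta_N<1$, if $N\ge5$.

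## I. Introduction

An under-approximation of a reachable set certifies that certain states can be attained, which is the information needed in falsification and control synthesis. Such certificates are hardest to obtain when the reachable set is thin, as is typical for systems with many states and few inputs. Even a very small truncation error can then place a computed point outside the reachable set.

For linear systems, piecewise constant inputs give convergent under-approximations [2], [3], and second-order discretizations go back to [4]. However, the inclusion relies on exact transition matrices and their integrals. The method in [5] accounts for truncation and extracts under-approximations from over-approximations by a Minkowski difference. Its error bound is absolute, so it does not guarantee a non-empty result when the reachable set is thinner than the tolerance.

Serry and Liu [1] use truncated Taylor series directly and shrink each propagated set by a *deflation coefficient*. This coefficient involves the condition number $\|G\|\|G^\dagger\|$ of the current generator matrix. The input set must therefore be full-dimensional, and the number of Taylor terms grows without bound as the sets flatten. They encounter this difficulty in their experiments and leave almost degenerate sets for future work.

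In this work, we ask whether one coefficient can serve all input sets, and how large it can be. For input reachable sets with origin-symmetric input sets, we prove that a single explicit deflation suffices, with no assumption on rank, controllability, or conditioning (Theorem 4). The state dimension takes the place of the condition number, and we determine its effect for fixed and for growing Taylor orders (Theorems 5 and 6). In particular, when $\ln n\ll k\ll n$ and $r$ is fixed, the threshold number of steps is asymptotically $(en/k)^2$. No consistent polynomial scheme with $k$ terms improves this by more than a constant factor (Theorem 7).

Our main tool is a Markov-type inequality for exponential sums. For real exponents, the first-order factor $n^2+\sum_j|z_j|$ is due to Erdélyi [6], and related estimates for complex or imaginary exponents appear in [7]–[9]. We need a vector-valued version that is explicit in the order of the derivative. Its proof combines Bernstein's ellipses with the Newton interpolation device of Turán's method, as used by Tijdeman [10]. Step restrictions of order $n^{-2}$ with a similar origin are known for spectral methods [11].

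## II. Preliminaries

We write $[a;b]:=[a,b]\cap\mathbb Z$. Sums of sets are Minkowski sums, $\rho(A)$ is the spectral radius of $A$, $D$ denotes differentiation, and $[s^j]g$ is the $j$th Taylor coefficient of $g$ at zero. As in [1], $\theta(a,m):=\sum_{j\ge m}a^j/j!$.

The support function of a non-empty compact convex set $\Omega$ is $h_\Omega(\ell):=\max_{x\in\Omega}\ell^\top x$. Support functions add under Minkowski sums and characterize inclusion. If $\Omega=-\Omega$, then $h_\Omega$ is a seminorm. Below, $|\cdot|$ denotes an arbitrary seminorm on real vectors, or the absolute value on scalars, and $\|f\|_1:=\int_0^1|f(s)|\,ds$.

Let $\mathcal E(n,r)$ be the class of real scalar- or vector-valued functions $f$ such that $\chi(D)f=0$ for some real monic polynomial $\chi$ of degree $n$ whose zeros have modulus at most $r$. This class is closed under differentiation and increases with $n$ and $r$. We put
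$$\Xi:=n(n+r).$$

The Chebyshev polynomials of the first and second kind are denoted by $\mathsf T_d$ and $\mathsf U_j$, with $\mathsf U_{-1}=0$. For $j\ge0$ and $d\ge1$,
$$\mathsf U_{j+1}'-\mathsf U_{j-1}'=2(j+1)\mathsf U_j,\qquad \mathsf T_d(1+2s)=\sum_{l=0}^d\frac{d}{d+l}\binom{d+l}{2l}(4s)^l.\tag{1}$$

## III. System Description and Problem Formulation

Consider the system
$$\dot x(t)=Ax(t)+u(t),\qquad u(t)\in U,\quad t\in[0,T],$$
under the following assumptions:

1. $A\in\mathbb R^{n\times n}$, $T>0$, and $T\rho(A)\le r$.
2. $U\subseteq\mathbb R^n$ is non-empty, compact, and convex, and $U=-U$.

The set $U$ may have any dimension, so an input matrix can be absorbed into it. Replacing $(A,U)$ by $(TA,TU)$, we assume $T=1$ throughout. The input reachable set $\mathcal R:=\int_0^1e^{sA}U\,ds$ is compact and convex, with
$$h_{\mathcal R}(\ell)=\int_0^1h_U(e^{sA^\top}\ell)\,ds.$$

Given integers $N\ge1$ and $k\ge2$, let $\tau=1/N$ and define the polynomials
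$$\mathcal L(z):=\sum_{j=0}^{k-1}\frac{(\tau z)^j}{j!},\qquad \mathcal T(z):=\sum_{j=0}^{k-1}\frac{\tau^{j+1}z^j}{(j+1)!},\qquad Q_i:=\mathcal L^i\mathcal T.$$
With $I_i:=[i\tau,(i+1)\tau]$, set
$$\mathcal W:=\sum_{i=0}^{N-1}Q_i(A)U,\qquad \mathcal Z:=\sum_{i=0}^{N-1}\Big(\int_{I_i}e^{sA}ds\Big)U.$$
The set $\mathcal W$ is the output of the recursion in [1] with $k$ terms and no deflation. The set $\mathcal Z\subseteq\mathcal R$ is the exact reachable set under inputs that are constant on each step.

**Definition 1.** The number $\lambda^*=\lambda^*(n,r,N,k)$ is the largest $\lambda\in[0,1]$ such that $\lambda\mathcal W\subseteq\mathcal R$ for all $A$ and $U$ satisfying the two assumptions.

We aim to find a computable positive lower bound for $\lambda^*$ and to determine how $\lambda^*$ depends on its arguments.

## IV. Proposed Method

We measure the truncation error in multiples of $\mathcal R$ itself. Although this set is unknown, the comparison only requires bounds on derivatives of functions in $\mathcal E(n,r)$.

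### A. Bounding derivatives of trajectories

The first lemma shows that these functions are close to polynomials of degree $n-1$.

**Lemma 1.** Let $g\in\mathcal E(n,a)$ have the expansion $g=\sum_jb_j(g)\mathsf U_j$ on $[-1,1]$, and let $B:=\frac2\pi\int_{-1}^1|g|$. Then $|b_j(g)|\le B$ for all $j$, and
$$|b_{n-1+m}(g)|\le e^a\theta(a,m)B,\qquad m\ge1.$$

*Proof.* The first claim follows from $b_j(g)=\frac2\pi\int_{-1}^1g\,\mathsf U_j\sqrt{1-x^2}\,dx$ and $|\mathsf U_j|\sqrt{1-x^2}\le1$.

If $H'=h$, then (1) gives
$$b_l(H)=\frac{b_{l-1}(h)}{2l}-\frac{b_{l+1}(h)}{2l+4},\qquad l\ge1.$$
Hence $\sup_{i\ge l}|b_i(H)|\le l^{-1}\sup_{i\ge l-1}|b_i(h)|$. Fix $j=n-1+m$, and let $\Lambda(h)$ be the coefficient $b_j$ of any $j$-fold antiderivative of $h$. The map $\Lambda$ is well defined and linear, and
$$\Lambda(g^{(j)})=b_j(g),\qquad |\Lambda(g^{(q)})|\le B\,q!/j!,\quad q\in[0;j].$$

Let $\chi(D)g=0$, where $\chi$ has zeros $z_1,\dots,z_n$ of modulus at most $a$. The remainder of $z^j$ modulo $\chi$ is a real polynomial $\sum_qc_qz^q$. Its Newton form is $\sum_{l<n}d_l\prod_{i=1}^l(z-z_i)$, where $d_l$ is the sum of the $\binom jl$ monomials of degree $j-l$ in $z_1,\dots,z_{l+1}$. Thus $|c_q|\le\sum_{l=q}^{n-1}\binom jl\binom lqa^{j-q}$. Applying $\Lambda$ to $g^{(j)}=\sum_qc_qg^{(q)}$ yields
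$$|b_j(g)|\le B\sum_{l<n}\frac{a^{j-l}}{(j-l)!}\sum_{q\le l}\frac{a^{l-q}}{(l-q)!}\le B\,\theta(a,m)e^a.\qquad\square$$

Define
$$\Phi=\Phi(n,r,k):=\inf_{t>0,\ q\in\{1,2,\dots\}}\frac{2q^k\exp\big(nt+2(r/q)\sinh t\big)}{\sinh^{2k}(t/2)}.\tag{2}$$

**Lemma 2.** If $f\in\mathcal E(n,r)$ and $k\ge2$, then $\|f^{(k)}\|_1\le k!\,\Phi\,\|f\|_1$.

*Proof.* It suffices to treat $q=1$. The general case follows by applying that case on $q$ equal subintervals and adding.

Fix $t>0$ and consider the ellipse $z=\cos(\vartheta+\mathbf it)$. Let $\varrho(\vartheta)$ be the distance from $z$ to $[-1,1]$. It is at least $\varrho_0:=2\sinh^2(t/2)$ and at least $|\sin\vartheta|\sinh t$. Therefore,
$$\int_0^{2\pi}\varrho^{-k}d\vartheta\le4\int_0^\infty\max\{\varrho_0,\tfrac2\pi\vartheta\sinh t\}^{-k}d\vartheta\le4\pi\varrho_0^{-k}\tanh\tfrac t2.$$
If $x_0\in[-1,1]$ is nearest to $z$, then $|z-x|^2\ge\varrho^2+(x-x_0)^2$ on $[-1,1]$, so $\int_{-1}^1|z-x|^{-k-1}dx\le\pi\varrho^{-k}$. Also, $|\mathsf U_j(z)||dz|\le\cosh((j+1)t)\,d\vartheta$. Cauchy's formula now gives, for every $M\ge1$,
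$$\frac1{k!}\sum_{j<M}\int_{-1}^1|\mathsf U_j^{(k)}|\le2\pi\varrho_0^{-k}\tanh\tfrac t2\sum_{j=1}^M\cosh(jt)\le\pi\varrho_0^{-k}e^{Mt},\tag{3}$$
where we used $\sum_{j=1}^M\cosh(jt)\le\sinh((M+\frac12)t)/(2\sinh\frac t2)$.

Let $g(x)=f((1+x)/2)$ and $a=r/2$, so that $g\in\mathcal E(n,a)$. Let $X$ be a non-negative integer random variable with
$$\mathbb P(X\ge m)=\min\{1,e^a\theta(a,m)\},\qquad m\ge1.$$
Lemma 1 says that $|b_j(g)|\le B\,\mathbb P(j<n+X)$. Since $g$ is entire, its expansion may be differentiated termwise, and (3) gives
$$\frac1{k!}\int_{-1}^1|g^{(k)}|\le2\varrho_0^{-k}e^{nt}\,\mathbb Ee^{tX}\int_{-1}^1|g|.$$

The tails of $X$ are at most $e^{2a}$ times those of a Poisson variable with mean $a$, so $\mathbb Ee^{tX}\le e^{a(e^t+1)}$. For $t\ge\ln3$, this is at most $e^{4a\sinh t}$. For $t<\ln3$, Jensen's inequality gives
$$\mathbb Ee^{tX}\le(\mathbb E3^X)^{t/\ln3}\le e^{4at/\ln3}\le e^{4a\sinh t}.$$
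Returning to $[0,1]$ multiplies the bound by $2^k$, which proves the lemma. $\square$

**Corollary 1.** We have $\Phi\le60(4\Xi)^k$. Moreover, there is an absolute constant $C_0$ such that $\|f^{(j)}\|_1\le(C_0\Xi)^j\|f\|_1$ for all $f\in\mathcal E(n,r)$ and $j\ge0$.

*Proof.* For the first claim, take $t=1/n$ and $q=\lfloor1+r/n\rfloor$ in (2).

On an interval $I$ of length $h$, compare $f'$ with its average against the hat function of unit integral. Integration by parts gives $|f'|\le4h^{-2}\int_I|f|+\int_I|f''|$ on $I$. Integrating and summing over intervals of length $h=1/\lceil\Xi\rceil$, we obtain $\|f'\|_1\le4h^{-1}\|f\|_1+h\|f''\|_1$. Lemma 2 with $k=2$ proves the case $j=1$, and iteration gives the rest. $\square$

### B. Expanding the truncation error

Next, we express the accumulated error using only values of $f$ inside the time horizon.

**Lemma 3.** Let $\gamma:=\tau^k/k!$. There are bounded measurable functions $w_{i,l}\ge0$ such that, for every smooth $f$ and $i\in[0;N-1]$,
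$$(Q_i(D)f)(0)=\int_{I_i}f+\sum_{l=1}^N(-\gamma)^l\int_0^1w_{i,l}f^{(kl)},\qquad \sum_{i=0}^{N-1}w_{i,l}\le\binom Nl.\tag{4}$$
The function $w:=\sum_iw_{i,1}$ satisfies $\int_0^1w\ge N/(k+1)$, and $|w(s)-Ns|\le2$ for $0\le s<1-\tau$.

*Proof.* Let $Sg(x)=g(x+\tau)$. Let $M$, $J$, and $\tilde J$ be the operators $g\mapsto\int_0^\tau v(s)g(\cdot+s)\,ds$ with weights
$$v(s)=\tfrac k\tau(1-s/\tau)^{k-1},\qquad v(s)=1,\qquad v(s)=(1-s/\tau)^k,$$
respectively. These operators commute with one another and with $D$. Taylor's formula gives $\mathcal L(D)=S-\gamma MD^k$ and $\mathcal T(D)=J-\gamma\tilde JD^k$. The coefficient of $(-\gamma D^k)^l$ in $Q_i(D)$ is therefore
$$\binom ilS^{i-l}M^lJ+\binom i{l-1}S^{i-l+1}M^{l-1}\tilde J.\tag{5}$$

The weight of $M$ is a probability density. Let $Y_l$ be a sum of $l$ independent variables with that density, and put $\psi_l(s)=\mathbb P(s-\tau<Y_l\le s)$. Then $\sum_{a\in\mathbb Z}\psi_l(s-a\tau)=1$.

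The functional $g\mapsto(S^aM^lJg)(0)$ has density $\psi_l(\cdot-a\tau)$, supported in $[a\tau,(a+l+1)\tau]$. Replacing $J$ by $\tilde J$ gives a smaller non-negative density. Thus (5), evaluated at zero, has a density $w_{i,l}\ge0$ supported in $[0,(i+1)\tau]$, and
$$\sum_iw_{i,l}\le\binom{N-1}l+\binom{N-1}{l-1}=\binom Nl.$$

For $l=1$, we have $\int w_{i,1}=i\tau+\tau/(k+1)$, which gives the bound on $\int w$. Finally, let $j\tau\le s<(j+1)\tau$ with $j\le N-2$. The first terms in (5) contribute a convex combination of $j$ and $j+1$ to $w(s)$, and the second terms contribute a number in $[0,1]$. Hence $j\le w(s)\le j+2$. $\square$

### C. Under-approximations of input reachable sets

**Definition 2 (Set-independent deflation coefficient).** With $\Phi$ given by (2), let
$$\lambda:=(1+\Phi N^{-k})^{-N},\qquad\delta:=\lambda^{-1}-1.$$

**Theorem 4.** Under the assumptions of Section III, for all $N\ge1$ and $k\ge2$,
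$$\lambda\mathcal W\subseteq\mathcal R,\qquad\mathcal Z\subseteq\lambda\mathcal W+2\delta\mathcal R.$$
If $\varepsilon:=2\delta+C_0\Xi/N\le1$, then also $(1-\varepsilon)\mathcal R\subseteq\lambda\mathcal W$. The same statements hold with any upper bound in place of $\Phi$.

*Proof.* Fix $\ell\in\mathbb R^n$, use the seminorm $|\cdot|=h_U$, and set $f(s)=e^{sA^\top}\ell$. By the Cayley–Hamilton theorem, $f\in\mathcal E(n,r)$. Also, $\|f\|_1=h_{\mathcal R}(\ell)$. Put $E_i=Q_i(A)-\int_{I_i}e^{sA}ds$. Lemma 3 and repeated use of Lemma 2 give
$$\sum_ih_U(E_i^\top\ell)\le\sum_{l=1}^N\binom Nl\gamma^l\|f^{(kl)}\|_1\le\big((1+\Phi N^{-k})^N-1\big)\|f\|_1.$$
As $\ell$ is arbitrary,
$$\sum_iE_iU\subseteq\delta\mathcal R.\tag{6}$$
Consequently, $\mathcal W\subseteq\mathcal Z+\delta\mathcal R\subseteq(1+\delta)\mathcal R$, which is the first claim. Similarly,
$$\mathcal Z\subseteq\mathcal W+\delta\mathcal R=\lambda\mathcal W+(1-\lambda)\mathcal W+\delta\mathcal R\subseteq\lambda\mathcal W+2\delta\mathcal R.$$
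Finally, $\int_{I_i}|f|\le|\int_{I_i}f|+\tau\int_{I_i}|f'|$. Summing over $i$ and using Corollary 1, we obtain $h_{\mathcal R}\le h_{\mathcal Z}+(C_0\Xi/N)h_{\mathcal R}\le h_{\lambda\mathcal W}+\varepsilon h_{\mathcal R}$. $\square$

For fixed $n,r,k$, we have $\varepsilon=O(1/N)$. The first-order convergence in [1] thus holds here in the relative sense, uniformly in $A$ and $U$.

**Remark 1 (Shifted input sets).** Suppose the input set is $c+U$, where $c\in\xi U$, $\xi\ge0$, and $\delta\xi\le1$. If $0\in c+U$, then $c\in\xi U$ holds with $\xi=1$. Put $\lambda_c=(1-\delta\xi)/(1+\delta)$. By (6), $\sum_iE_ic\in\delta\xi\mathcal R$, and so
$$\sum_iQ_i(A)(c+\lambda_cU)\subseteq\int_0^1e^{sA}c\,ds+\mathcal R.$$
The right-hand side is the input reachable set for $c+U$.

**Remark 2 (Initial sets).** The homogeneous part has no such coefficient in general. If $\lambda_0>0$ and $\lambda_0\mathcal L(A)^NX_0\subseteq e^AX_0$ for every centered segment $X_0$, then every non-zero vector is an eigenvector of $e^{-A}\mathcal L(A)^N$, so that matrix is scalar. For a full-dimensional $X_0$, the deflation lemma of [1] can be applied once to the pair $e^A,\mathcal L(A)^N$. Together with Theorem 4, this avoids the condition numbers of all intermediate sets.

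## V. Implementation Using Zonotopes

Let $U=G[-1,1]^p$, where $G$ has any rank. Then $\lambda\mathcal W$ is the centered zonotope with generator matrix $[G_0,\dots,G_{N-1}]$, where
$$G_0=\lambda\mathcal T(A)G,\qquad G_i=\mathcal L(A)G_{i-1}.$$
Horner's rule needs at most $N(k-1)p$ products of $A$ with a vector, and the output has $Np$ generators. Any induced norm of $A$ may serve as $r$. No pseudoinverse or invertibility test is required.

As in [1], rounding errors are not modeled. For rational data, one can round $\lambda$ down to a positive rational number and compute a certified under-approximation exactly.

## VI. Sharpness

Theorem 4 implies
$$1-\lambda^*\le\Phi N^{1-k}.\tag{7}$$
We now show that the dependence on the dimension in this bound is necessary, beginning with fixed Taylor orders.

**Theorem 5.** For every $k\ge2$, there are constants $c_k,C_k>0$ such that, for all $n>k$, $r\ge0$, and $N\ge1$,
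$$c_k\min\Big\{1,\frac{\Xi^k}{N^{k-1}}\Big\}\le1-\lambda^*\le C_k\min\Big\{1,\frac{\Xi^k}{N^{k-1}}\Big\}.$$

For example, with $k=2$ and bounded $r$, a small loss $\varepsilon$ requires and is achieved by $\Theta(n^4/\varepsilon)$ steps.

For growing orders, define, for $0<\beta<1$,
$$\nu(\beta):=\min_{t>0}\frac{e^{t/\beta}}{\sinh^2(t/2)}=\frac{1-\beta^2}{\beta^2}\Big(\frac{1+\beta}{1-\beta}\Big)^{1/\beta}.$$
The minimizer is $t_\beta=\ln\frac{1+\beta}{1-\beta}$, and $(\ln\nu)'=-t_\beta/\beta^2$. Thus $\nu$ decreases from $\infty$ to $4$. Moreover, $\nu(\beta)\le e^2/\beta^2$, with asymptotic equality as $\beta\to0$. For $N\ge5$, let $\beta_N$ solve $\nu(\beta_N)=N$.

**Theorem 6.** Fix $r>0$ and $0<\eta<1$, and let $n\to\infty$.

(a) Suppose $k/\ln n\to\infty$ and $\limsup k/n<1$. Then $\lambda^*\to0$ if $N\le(1-\eta)\nu(k/n)$, and $\lambda^*\to1$ if $N\ge(1+\eta)\nu(k/n)$.

(b) Suppose $N$ is fixed. Then $\sup_{2\le k\le k_-}\lambda^*\to0$ and $\inf_{k\ge k_+}\lambda^*\to1$, with $k_\pm$ as follows. The constant $K_N$ depends only on $N$.

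| $N$ | $k_-$ | $k_+$ |
|---|---|---|
| $1,2,3$ | $n+(1-\eta)\ln(4/N)\,n/\ln n$ | $n+(1+\eta)\ln(4/N)\,n/\ln n$ |
| $4$ | $n+(1-\eta)\sqrt{8rn}/\ln n$ | $n+(2+\eta)\sqrt{8rn}/\ln n$ |
| $\ge5$ | $\beta_Nn-K_N\ln n$ | $\beta_Nn+\ln n$ |

The last result covers other polynomial schemes. These include every consistent explicit Runge–Kutta method with $k$ stages and inputs held constant on each step.

**Theorem 7.** Let $A$ be the upper triangular nilpotent Jordan block of size $n$, and let $U=[-e_n,e_n]$. Let $P_0,\dots,P_{N-1}$ be real polynomials with $\deg P_0<k$ and $P_0(0)=\tau$. If $\alpha\ge0$ and $\alpha\sum_iP_i(A)U\subseteq\mathcal R$, then $\alpha\le4Nk^2/n^2$.

We first state three technical lemmas. Lemmas 9 and 10 are proved in the Appendix.

**Lemma 8.** Every scalar $f\in\mathcal E(n,r)$ satisfies $\lambda^*\sum_i|(Q_i(D)f)(0)|\le\|f\|_1$.

*Proof.* Write $f(s)=\ell^\top e^{sA}b$, where $A$ is the companion matrix of $\chi$. Take $U=[-b,b]$ and compare support functions at $\ell$. $\square$

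The segment in this proof is a limit of full-dimensional zonotopes. Hence Theorems 5 and 6 remain true if Definition 1 is restricted to such zonotopes, as used in [1].

**Lemma 9.** Let $n\ge3$ and $144k^2\le\sigma\le\Xi/200$. There is a scalar $f\in\mathcal E(n,r)$, non-negative on $[0,1]$, such that
$$\|f\|_1=1,\qquad\|f^{(j)}\|_1\le(48C_0\sigma)^j\quad(j\ge0),\qquad f^{(k-1)}(1)\le-c\sigma^k,$$
where $c>0$ depends only on $k$.

**Lemma 10.** Let $n\ge4$, $r>0$, and $\Psi_k:=[s^{k-1}]\big(\mathsf T_{n-3}(1+2s)e^{rs}\big)$. Then $k\mapsto\ln\Psi_k$ is concave, and
$$\lambda^*\le2nN^{k+1}/\Psi_k.\tag{8}$$
If $k\le n-2$, then, with an absolute constant $C$,
$$\lambda^*\le Cn^6N\big(N/\nu(k/n)\big)^k.\tag{9}$$

*Proof of Theorem 5.* The upper bound follows from (7) and Corollary 1. Below, $c$ and $C$ denote positive constants depending only on $k$.

First, apply Lemmas 3 and 8 to $f(s)=1-s^k$, which belongs to $\mathcal E(n,0)$ because $n>k$. All terms with $l\ge2$ in (4) vanish, so
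$$1/\lambda^*\ge1+N^{-k}\int_0^1w\ge1+\frac{N^{1-k}}{k+1}.\tag{10}$$

Next, let $0<\epsilon\le1/200$ and put
$$\sigma=\epsilon\min\{\Xi,N^{1-1/k}\},\qquad x=\sigma^kN^{1-k}=\epsilon^k\min\{1,\Xi^kN^{1-k}\}.$$
Suppose $\sigma\ge144k^2$, and take $f$ from Lemma 9. On $[0,1]$, we have $|f^{(k)}|\le\|f^{(k)}\|_1+\|f^{(k+1)}\|_1\le C\sigma^{k+1}$. By Lemma 3, $|w(s)-Ns|$ is at most $2$ before time $1-\tau$ and at most $N$ afterwards. Integration by parts therefore gives
$$\int_0^1wf^{(k)}\le N\Big(f^{(k-1)}(1)-\int_0^1f^{(k-1)}\Big)+C\sigma^{k+1}\le N\sigma^k\Big(-c+\frac C\sigma+\frac{C\sigma}N\Big).$$
After summation over $i$, the terms with $l\ge2$ in (4) have total modulus at most $\sum_{l\ge2}(Cx)^l/l!=O(x^2)$. Since $x\le\epsilon$ and $\sigma/N\le\epsilon$, Lemma 8 yields
$$1/\lambda^*\ge1+x\,(c-C/\sigma-C\epsilon).$$

Choose $\epsilon$ small and $\sigma_0\ge144k^2$ large, both depending only on $k$, so that the bracket is at least $c/2$ whenever $\sigma\ge\sigma_0$. If instead $\sigma<\sigma_0$, then $N^{1-k}\ge x/\sigma_0^k$ and (10) applies. In both cases, $1/\lambda^*\ge1+c'x$ with $c'>0$ depending only on $k$. As $x\le1$, the lower bound follows. $\square$

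*Proof of Theorem 6.* (a) Write $\nu=\nu(k/n)\le e^2n^2$. If $N\le(1-\eta)\nu$, then (9) gives $\lambda^*=O(n^8(1-\eta)^k)\to0$. If $N\ge(1+\eta)\nu$, take $q=1$ and $t=t_{k/n}$ in (2). This $t$ stays bounded, so (7) gives
$$1-\lambda^*=O\big(\nu(\nu/N)^{k-1}\big)=O\big(n^2(1+\eta)^{1-k}\big)\to0.$$

(b) *Orders $k\ge k_+$.* By (7), it suffices to show that $\Phi N^{-k}\to0$ uniformly. We take $q=1$ in (2).

For $N\ge5$, the choice $t=t_{\beta_N}$ gives $\Phi N^{-k}=O(e^{t(n-k/\beta_N)})$, as required.

For $N\le4$, write $k=n+m$ and $y=e^t\ge8$. Using $\sinh^2(t/2)=\frac y4(1-1/y)^2\ge y/8$ and $2\sinh t\le y$, we obtain
$$\ln(\Phi N^{-k})\le\ln2+n\ln\frac4N+ry+\frac{2n}{y-1}-m\ln\frac y8.$$
For $N\le3$, choose $y=n/\ln n$. The right-hand side becomes $n\ln(4/N)+o(n)-(1+o(1))m\ln n$. For $N=4$, choose $y=\sqrt{2n/r}$. It becomes $(1+o(1))\sqrt{8rn}-(\frac12+o(1))m\ln n$. Both expressions tend to $-\infty$ uniformly for $k\ge k_+$.

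*Orders $k\le k_-$.* By the concavity in Lemma 10, the bound (8) is largest at $k=2$ or at $k=\lfloor k_-\rfloor$. At $k=2$, it tends to zero because $\Psi_2\ge2(n-3)^2$. It remains to show that $\Psi_kN^{-k}/n\to\infty$ for $k=\lfloor k_-\rfloor$.

For $N\ge5$, the formula for $(\ln\nu)'$ gives
$$k\ln\frac{\nu(k/n)}N=\Big(\frac{t_{\beta_N}}{\beta_N}+o(1)\Big)K_N\ln n.$$
The proof of (9) shows that $\Psi_k\ge cn^{-5}\nu(k/n)^k$, so a sufficiently large $K_N$ works.

For $N\le4$, write $k=n+m$ and $d=n-3$. Retaining the term $l=d-j$ in (1) gives
$$\Psi_k\ge\frac{4^{d-j}}2\binom{2d-j}j\frac{r^{m+j+2}}{(m+j+2)!},\qquad j\in[0;d].$$
If $N\le3$, take $j=0$. Then
$$\ln(\Psi_kN^{-k})\ge n\ln\frac4N-m\ln n-O(m)=\Big(\eta\ln\frac4N-o(1)\Big)n.$$
If $N=4$, take $j=\lfloor\sqrt{rn/2}\rfloor$ and use $\binom{2d-j}j\ge(2d-2j)^j/j!$. Stirling's formula gives
$$\begin{aligned}\ln(\Psi_k4^{-k})&\ge j\ln\frac{r(d-j)}2-2\ln j!-(m+2)\ln(m+j+2)-O(m)\\&=2j-\tfrac12m\ln n+o(\sqrt n)=(\eta+o(1))\sqrt{2rn}.\end{aligned}$$
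Both bounds grow faster than $\ln n$, which completes the proof. $\square$

*Proof of Theorem 7.* As $\ell$ varies, $f(s)=\ell^\top e^{sA}e_n$ ranges over all real polynomials of degree less than $n$. Since $0\in U$, the assumed inclusion implies $\alpha|(P_0(D)f)(0)|\le\|f\|_1$. In particular, $\alpha\le N\|f\|_1$ whenever $f(s)=1+O(s^k)$ at zero.

Let $d=\lfloor(n-1)/2\rfloor$, so that $d+1\ge n/2$. If $k>d$, take $f=1$. Otherwise, use the classical Müntz distance formula [12, Sec. 4.2]. It states that the $L^2[0,1]$ distance from $1$ to the span of $s^k,\dots,s^d$ is
$$\prod_{j=k}^d\frac j{j+1}=\frac k{d+1}.$$
Let $g$ be the corresponding residual and take $f=g^2$. Then $\deg f<n$, $f=1+O(s^k)$, and $\|f\|_1=k^2/(d+1)^2\le4k^2/n^2$. $\square$

## VII. Numerical Examples

The following values come from evaluating the closed-form bounds with $r=1$, $N=100$, and $q=1$.

### A. 10-D systems

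For $n=10$ and $k=8$, the choice $t=1.3$ gives $\Phi N^{1-k}<10^{-4}$. Thus the coefficient $0.9999$ is valid for every admissible system, including single-input and uncontrollable ones.

### B. 200-D systems

The parameters $n=200$, $r=1$, and $N=100$ cover the largest experiment in [1]. For $k=60$, the choice $t=0.6$ gives $\lambda^*\ge0.999$. For $k=40$, combining (8) with $\Psi_{40}\ge\frac12 4^{39}\binom{236}{78}$ gives $\lambda^*<0.005$. The transition is therefore already visible at this size, and it agrees with the asymptotic location $\beta_{100}n\approx54$.

## VIII. Conclusion

For origin-symmetric input sets, one explicit deflation turns the Taylor recursion into an under-approximation of the input reachable set, however degenerate that set is. We determined the order of the optimal loss for fixed $k<n$ and located its transition from failure to success as the dimension grows. The leading constant of $k-n$ in the critical case $N=4$ is determined here only within a factor of two. The effect of floating-point errors remains open.

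## Appendix

*Proof of Lemma 9.* For odd $d$, let $K_d$ be the polynomial of degree $(d-1)/2$ defined by $K_d(\sin^2\vartheta)=\sin(d\vartheta)/(d\sin\vartheta)$. The multiple-angle formula gives
$$[y^j]K_d(-y)=\frac1{(2j+1)!}\prod_{i=1}^j\big(d^2-(2i-1)^2\big)\ge0.\tag{11}$$
For $0<y\le1$, we have $|K_d(y)|\le\min\{1,1/(d\sqrt y)\}$. For $y\ge1$,
$$|K_d(y)|=\frac{\mathsf T_d(\sqrt y)}{d\sqrt y}\le\frac{(2\sqrt y)^d}{d\sqrt y}\le\frac{e^{dy}}{d\sqrt y}.$$

Let $\bar d$ be the largest odd integer with $4\bar d-2\le n$. Then $n\le10\bar d$, so $\sigma\le\Xi/200\le\max\{\bar d^2,\bar dr/10\}$. We distinguish two cases.

- If $\sigma\le\bar d^2$, let $d$ be the largest odd integer not exceeding $\sqrt\sigma$, and put $\omega=1$ and $\iota=0$. Then $d\ge\sqrt\sigma/3\ge4k$.
- Otherwise, put $d=\bar d$, $\omega=\sigma/d^2$, and $\iota=1$. Then $8d\omega\le r$.

In both cases, $\omega\ge1$ and $\sigma/9\le\omega d^2\le\sigma$. Define
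$$H(y)=K_d(y)^8e^{-8\iota dy},\qquad f(s)=yH(y),\quad y=\omega(1-s).$$
Then $f\ge0$ on $[0,1]$, and $f\in\mathcal E(n',r')$ with $n'=4d-2\le n$ and $r'=8\iota d\omega\le r$. Since $n'(n'+r')\le48\sigma$, Corollary 1 gives the derivative bounds after normalization. The estimates on $K_d$ imply
$$\|f\|_1\le\frac1\omega\int_0^\infty y\min\{1,(d^2y)^{-4}\}\,dy=\frac1{\omega d^4}.$$
Furthermore,
$$f^{(k-1)}(1)=-\omega^{k-1}(k-1)!\,[y^{k-2}]H(-y).$$
All factors of $H(-y)$ have non-negative coefficients and constant term one. Hence $[y^{k-2}]H(-y)\ge cd^{2k-4}$, by (11) if $d\ge4k$ and by the exponential factor if $d<4k$. Therefore $f^{(k-1)}(1)/\|f\|_1\le-c(\omega d^2)^k\le-c(\sigma/9)^k$. Normalizing $f$ completes the proof. $\square$

*Proof of Lemma 10.* Let $d=n-3$. The polynomials $\mathsf T_d(1+2s)(1+rs/M)^M$ have only negative zeros, so their coefficients are log-concave by Newton's inequalities. Letting $M\to\infty$ proves the first claim.

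Define
$$P(s)=\mathsf T_d(1-2s)e^{-rs}=\sum_jp_js^j,\qquad F(s)=s(1-Ns)P(s),\qquad f=F'.$$
Then $(D+r)^nf=0$ and $|p_{k-1}|=\Psi_k$. With $p_{-1}=0$, the first step of the recursion telescopes:
$$(\mathcal T(D)f)(0)=\sum_{j=1}^k\tau^j[s^j]F=\sum_{j=1}^k\big(p_{j-1}\tau^j-p_{j-2}\tau^{j-1}\big)=p_{k-1}\tau^k.$$
On $[0,1]$, the factor $s(1-Ns)$ has modulus and total variation at most $N$. The factor $P$ has modulus at most one and total variation at most $2d+1$. Thus $\|f\|_1\le N(2d+2)\le2nN$, and Lemma 8 gives (8).

For $k\le n-2$, use (1) and the standard bound $\binom ab\ge\frac1{a+1}\frac{a^a}{b^b(a-b)^{a-b}}$. With an absolute constant $c>0$,
$$\Psi_k\ge\frac{4^{k-1}}2\binom{n+k-4}{2k-2}\ge\frac{4^k}{8(2n)^4}\binom{n+k}{2k}\ge cn^{-5}\nu(k/n)^k.$$
Substituting this into (8) proves (9). $\square$
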